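# The Staircase Behavior of the Rarest-First Buffer Size Requirement in Mean-Field P2P Streaming Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The standard analysis of peer-to-peer (P2P) live streaming says that the rarest-first policy needs a buffer of about $1/\epsilon$ chunks to reach a small miss probability $\epsilon$. It assumes that different peers are independent, and also that different positions in one buffer are independent. We keep the first assumption and drop the second. The resulting mean-field model is the exact many-peer limit of a network whose server sends each chunk to a fixed fraction $1/M$ of the peers. We show that in this model, with $M$ fixed, the miss probability is asymptotically a staircase in the buffer size, with each step half the square of the one before. As $\epsilon\to0$, the minimum buffer size oscillates between $\ln(1/\epsilon)/\sqrt{8\epsilon}$ and $1/(e\epsilon)$, and both constants are sharp. Both extremes also occur at every sufficiently small $\epsilon$ as $M$ ranges over a suitable bounded interval. Hence a weaker server can lead to a far smaller buffer.

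## I. INTRODUCTION

In mesh-based P2P streaming, a viewer fills its playout buffer by pulling chunks from randomly chosen peers. The buffer size determines how far playout lags behind the live event, so one wants the smallest buffer that gives skip-free playout with a target probability $q$. A basic rule for choosing chunks is *rarest-first*, which pulls the newest useful chunk.

The usual description of this policy is the recursion of Zhou, Chiu and Lui [1] for the probability $p(i)$ that buffer position $i$ is filled:

$$p(i+1)=p(i)+p(i)(1-p(i))^2,\qquad p(1)=1/M. \tag{1}$$

It gives $1-p(m)\sim1/m$. Ying, Srikant and Shakkottai [3] used it to show that rarest-first needs a buffer of order $1/(1-q)$, which motivates their hybrid policy. The assumption they state is that peers are independent. As they note, however, further independence assumptions enter the model. In particular, (1) multiplies probabilities across the positions of a single buffer.

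In this paper we ask: *if peers really are independent, does the $1/(1-q)$ law hold?* There is a reason to doubt it. In almost every slot a peer gains one empty position and fills one, so the number of empty positions is nearly conserved. Independent positions cannot express this constraint. We will see that it changes the answer qualitatively.

Products over buffer positions underlie the analyses in [1]–[3] and later extensions such as [5]. Zhao, Lui and Chiu [4] avoid them by following whole buffer states in a framework that is exact for many peers, and use it to compare policies numerically. We analyze rarest-first in a model of this kind. To our knowledge, its large-buffer behavior has not been determined. Rigorous rate and delay guarantees for related push schemes appear in [6], [7]. Repeated squaring is familiar from pull gossip with one message [8] and from load balancing with two choices [9], [10], and the ranks we use resemble stack distances in caching [11]. Here the quantity that is squared is the probability that a missing chunk reaches a given rank.

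*Main results*

All results concern the mean-field model of Section II. Let $m^*(q)$ be the minimum buffer size for target $q$, and let $\epsilon=1-q$.

- For each fixed $M>1$, there are numbers $\rho_j\downarrow0$ with $\rho_{j+1}\sim\rho_j^2/2$ such that, as $m\to\infty$,
$$1-p(m)\sim\sum_{j\ge1}\rho_je^{-\rho_jm}.$$

- For each fixed $M>1$, the buffer size requirement has no scaling exponent:
$$\limsup_{q\to1}\ \epsilon\, m^*(q)=\frac1e,\qquad \liminf_{q\to1}\ \frac{\sqrt\epsilon\; m^*(q)}{\ln(1/\epsilon)}=\frac1{\sqrt8}.$$

- For every $M_0>1$ there is an $M_1$ such that, as $q\to1$, the largest and smallest values of $m^*(q)$ over $M\in[M_0,M_1]$ are asymptotic to these same two extremes.

- The square-root behavior does not require $M$ to be fixed. For all $M\ge2$ and $0<x\le1/4$, some $\epsilon\in[2x^2,2x]$ is attained with a buffer of size at most $C\epsilon^{-1/2}\log^4(M/\epsilon)$, where $C$ is an absolute constant.

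Throughout, $\log$ has base 2.

## II. BACKGROUND AND MODEL

Time is slotted and there are $N$ peers. In each slot the server sends a new chunk to a uniformly random set of $S$ peers. These peers are *served* and do not pull. Every other peer selects a uniformly random partner and downloads the newest chunk that the partner has and it lacks. Buffers then shift by one position, with the new chunk in position 1. The chunk in position $m$ is played out.

Call an empty position a *hole*. Let $H$ and $H'$ be the sets of holes of a peer and its partner. Write $M=N/S$ and $\gamma=1-1/M$. Then one slot acts by

$$H\mapsto\begin{cases}H+1&\text{with probability }1-\gamma,\\ \{1\}\cup\big((H\setminus\{\min(H\setminus H')\})+1\big)&\text{with probability }\gamma,\end{cases} \tag{2}$$

where nothing is removed if $H\subseteq H'$.

In the *mean-field model*, $M>1$ is a real parameter, and $H,H'$ are independent with a common law $\pi$ that (2) preserves. The first $m+1$ positions after a slot depend only on the first $m$ positions before it. By induction on $m$, there is exactly one such law on subsets of $\{1,2,\dots\}$, and its restriction to $\{1,\dots,m\}$ describes a buffer of size $m$. From now on,

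$$p(m)=\mathbb P(m\notin H),\qquad m^*(q)=\min\{m:p(m)\ge q\}.$$

By (2), $p(m)$ is nondecreasing.

For each fixed $m$, this model is the limit of the network as $N\to\infty$ with $N/S\to M$ (Lemma 11, see Appendix). The network in [3] has $S=1$, and there independence of peers is a modeling assumption. We make no claim about that finite network itself.

## III. INSIGHTS FROM THE RANKS OF HOLES

### A. Ranks and stalls

We follow one peer through time. Its inputs in different slots are independent: it is either served or given a partner drawn from $\pi$. Slot $t$ ends at time $t$, and chunk $c\in\mathbb Z$ is in position 1 at time $c$. Let $X_t$ be the set of chunks that the peer lacks at time $t$. We call these holes too. The key property of rarest-first is the following.

**Causality.** The set $X_t\cap(s,t]$ depends only on the inputs in slots $s+1,\dots,t$.

This defines $X$ as a stationary process whose hole positions have law $\pi$. We let $Y$ be an independent copy of $X$.

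The count $Z(s,t)=|X_t\cap(s,t]|$ is nondecreasing in $t$, with steps of size at most one. Define

$$T_j=\min\{t:Z(0,t)=j\},\qquad F_j(t)=\mathbb P(T_j>t).$$

We have $Z(0,s+t)\ge\max\{Z(0,s),Z(s,s+t)\}$, and the two counts on the right are independent. Also, the probability $a_j$ that the first $j$ positions are all holes satisfies $a_0=1$ and $a_{j+1}=\gamma a_j^2$. Hence

$$F_j(s+t)\le F_j(s)F_j(t),\qquad \mathbb P(T_j=j)=a_j=\gamma^{2^j-1}. \tag{3}$$

In particular, $T_j$ has finite mean and there are infinitely many holes.

Give the newest hole *rank* 1, the next rank 2, and so on. Let $X_t^j$ be the set of holes of rank at most $j$. Let $A_j$ be the position of the hole of rank $j$, and put $h_j(m)=\mathbb P(A_j=m)$. Since $\mathbb P(A_j\le t)=\mathbb P(Z(0,t)\ge j)$, the variables $A_j$ and $T_j$ have the same law. Thus

$$1-p(m)=\sum_jh_j(m),\qquad h_j(m)=F_j(m-1)-F_j(m). \tag{4}$$

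For $j\ge0$, call slot $t+1$ a *$j$-stall* if the peer is not served and its partner lacks every chunk in $X_t^j$. A $j$-stall is also an $i$-stall for $i\le j$. Rule (2) gives three facts.

1) In a $j$-stall, each hole of rank at most $j$ is *promoted* by one rank. The hole of rank $j+1$ is filled or promoted.
2) In a slot that is not a $j$-stall, every hole of rank greater than $j$ keeps its rank.
3) If $Z(s,t)=i$, then $Z(s,t+1)=i+1$ exactly when slot $t+1$ is an $i$-stall.

So a hole leaves rank $j$ at the next $(j-1)$-stall. It is promoted if that slot is a $j$-stall, and filled otherwise.

Let $\rho_j$ be the probability that a given chunk ever has rank $j$. Each $j$-stall promotes exactly one chunk to rank $j+1$, so stationarity gives

$$\rho_{j+1}=\mathbb P(\text{slot 1 is a $j$-stall})=\gamma\,\mathbb P(X_0^j\subseteq Y_0). \tag{5}$$

A peer can lack $j$ specified chunks only if it was served none of them. Together with $h_j(m)\le\rho_j$ and (3), this yields

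$$\gamma^{2^j-1}\le\rho_j\le\gamma^j. \tag{6}$$

*Lemma 1:* For all $j\ge1$ and $t\ge0$, we have $F_j(t)\le2^{1-t\rho_j/(3j)}$.

*Proof:* Restart the count $Z$ each time it reaches $j$. By causality, the cycles are independent with lengths distributed as $T_j$. Each cycle contains at most $j$ slots that are $(j-1)$-stalls, because each such slot increases the count. By (5) and the elementary renewal theorem, $\mathbb ET_j\le j/\rho_j$. So $F_j(\lceil2j/\rho_j\rceil)\le1/2$, and the lemma follows from (3). ∎

### B. Comparing two peers

Let $\sigma$ be a stopping time for $(X,Y)$. Call $t\ge\sigma$ a *meeting after $\sigma$* if $X_t\cap(\sigma,t]\subseteq Y_t$. Its *level* is $Z(\sigma,t)$.

*Lemma 2:* Given the history up to $\sigma<\infty$, the expected number of meetings of each level $i\ge0$ is exactly $1/\gamma$.

*Proof:* By causality we may take $\sigma=0$ and ignore the history. The set $Y_t$ is independent of $X$ and has the law of the partner in slot $t+1$. Hence

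$$\gamma\,\mathbb P\big(Z(0,t)=i,\ X^i_t\subseteq Y_t\big)=\mathbb P(T_{i+1}=t+1).$$

The right side sums to one over $t\ge0$. ∎

Define $\chi_j=\gamma\,\mathbb P(X_0^j=Y_0^j)$.

*Lemma 3:* Let $j\ge1$.

(a) Given the history up to a stopping time $s$, any specified chunk is later promoted from rank $j$ with probability at most $j\rho_j$. The probability that this happens to some chunk $c\le s$ is at most $j^2\rho_j$.

(b) $\rho_{j+1}\le j\rho_j^2$.

(c) $0\le\rho_{j+1}-\chi_j\le j\rho_j\rho_{j+1}$.

*Proof:* (a) Fix the history of $X$ and a chunk $c$, and take a fresh independent copy $Y$. The probability of promotion is $\gamma$ times the expected number of $t\ge s$ at which $c$ has rank $j$ in $X$ and $X_t^j\subseteq Y_t$.

At such a time, $c$ has rank at least $j$ in $Y$. So $t\ge\sigma$, where $\sigma$ is the later of $s$ and the time at which $c$ reaches rank $j$ in $Y$. We have $\mathbb P(\sigma<\infty)=\rho_j$. Since $c\le\sigma$, the time $t$ is a meeting after $\sigma$ of level at most $j-1$. Lemma 2 gives the bound $j\rho_j$.

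Among the chunks $c\le s$, only the $j$ chunks in $X_s^j$ can later be promoted from rank $j$. This gives the second bound.

(b) Apply (a) at the time when chunk 0 reaches rank $j$.

(c) By stationarity, $\rho_{j+1}-\chi_j$ is $\gamma$ times the expected number of $t$ at which $X_t^j\subseteq Y_t$ and chunk 0 has rank $j$ in $X$ and a larger rank in $Y$. Let $\sigma$ be the first time by which chunk 0 has reached rank $j$ in $X$ and rank $j+1$ in $Y$. Then $\mathbb P(\sigma<\infty)=\rho_j\rho_{j+1}$. Each time counted is a meeting after $\sigma$ of level at most $j-1$, so Lemma 2 applies. ∎

### C. A first bound on the buffer size

These estimates already rule out the $1/(1-q)$ law.

*Theorem 4:* There is an absolute constant $C$ such that, in the mean-field model, for all $M\ge2$ and $0<x\le1/4$, some $\epsilon\in[2x^2,2x]$ satisfies

$$m^*(1-\epsilon)\le C\,\epsilon^{-1/2}\log^4(M/\epsilon).$$

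*Proof:* Let $n=\lceil\log M\rceil$. By (3),

$$p(n)\ge a_{n-1}-a_n\ge e^{-1}(1-e^{-1/2})>1/7.$$

Whether chunk $c$ is missing on reaching position $n$ depends only on slots $c,\dots,c+n-1$. Among any $j$ positions, at least $j/n-1$ are at least $n$ and lie in one residue class modulo $n$. So (5) gives $\rho_{j+1}\le(6/7)^{j/n-1}$.

Now let $j$ be the last index with $\rho_j>x$, and put $\epsilon=2\max\{\rho_{j+1},x^2\}$. Then $j=O(\log M\cdot\log(1/\epsilon))$. By Lemma 3(b) and the choice of $j$, we have $\rho_j\ge\sqrt{\epsilon/(2j)}$. Separating the ranks above $j$ from the others gives

$$1-p(m)\le\rho_{j+1}+F_j(m-1).$$

By Lemma 1, this is at most $\epsilon$ once $m-1\ge(3j/\rho_j)\log(4/\epsilon)$. ∎

## IV. MEAN-FIELD MODEL: THE SQUARING LAW

We next replace the factor $j$ in Lemma 3(b) by its true limiting value $1/2$. The intuition is as follows. A chunk reaches rank $j$ in both $X$ and $Y$ with probability $\rho_j^2$. It stays there for nearly exponential times, and the shorter of two independent exponential times has half the mean. The main work is to show that groups of holes promoted together do not disturb this picture.

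From here on $M$ is fixed. The error terms depend on $M$ only through (6), so all estimates are uniform on compact subsets of $(1,\infty)$.

### A. Time spent at one rank

Let $F_j^-(t)$ be the essential infimum, over histories, of the conditional probability that the next $t$ slots contain no $(j-1)$-stall. Then

$$F_j^-(s+t)\ge F_j^-(s)F_j^-(t). \tag{7}$$

For $j\ge2$, put

$$m_j=\lceil\rho_j^{-3/4}\rceil,\qquad \zeta_j=F_{j-1}(m_j-1),\qquad \eta_j=\rho_j^{1/4}+j^2\rho_{j-1}.$$

Any given position $m\ge m_j$ is a hole of rank less than $j$ with probability at most $\zeta_j$.

*Lemma 5:* For $m\ge m_j$,

$$(\rho_j-\zeta_j)F_j^-(m)\le h_j(m)\le\rho_jF_j(m-m_j)+\zeta_j. \tag{8}$$

As $j\to\infty$, we have $\zeta_j=O(\rho_j^K)$ for every fixed $K$. Moreover, both $F_j(t)$ and $F^-_j(t)$ equal $e^{-\rho_jt}+O(\eta_j)$, uniformly in $t$.

*Proof:* By Lemma 3(b), $m_j\rho_{j-1}\ge\rho_j^{-1/4}/\sqrt j$. By (6), $j=O(\ln(1/\rho_j))$. Lemma 1 now gives the bound on $\zeta_j$.

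Let $\tau$ be the first $(j-1)$-stall after time 0. Slot $T_j$ is such a stall, so $\tau\le T_j$. If $\tau<T_j$, then slot $\tau$ promotes a chunk $c\le0$ from rank $j-1$. By causality and Lemma 3(a),

$$F_j(t)-j^2\rho_{j-1}\le F_j^-(t)\le\mathbb P(\tau>t\mid\text{history})\le F_j(t). \tag{9}$$

A chunk reaches rank $j$ with probability $\rho_j$, and does so beyond position $m_j$ with probability at most $\zeta_j$. It then keeps that rank until the next $(j-1)$-stall. This proves (8).

Since $h_j\le\rho_j$, the function $F_j$ changes by $O(\eta_j)$ over $m_j$ steps. So $F_j(m)=1-O(\eta_j)$ for $m\le m_j$. For $m\ge m_j$, (4), (8) and (9) give

$$F_j(m-1)-F_j(m)=\rho_j\big(F_j(m)+O(\eta_j)\big).$$

Solving this linear recursion gives $F_j(m)=(1+\rho_j)^{-(m-m_j)}+O(\eta_j)=e^{-\rho_jm}+O(\eta_j)$. The claim for $F_j^-$ follows from (9). ∎

By Lemma 5 and (3), $\rho_jT_j$ converges in law to a unit exponential, with uniformly exponential tails. Hence, for an independent copy $T_j'$,

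$$\rho_j\mathbb ET_j\to1,\qquad\rho_j\mathbb E\min(T_j,T_j')\to\tfrac12,\qquad\rho_j\mathbb E\max(T_j,T_j')\to\tfrac32. \tag{10}$$

### B. Ties

Call a meeting after $\sigma$ a *tie* if $X_t\cap(\sigma,t]=Y_t\cap(\sigma,t]$. By causality, the conditional expected number of ties of level $i$ does not depend on $\sigma$ or on the history. Denote it by $g_i/\gamma$.

*Lemma 6:* $g_i\to1/2$ as $i\to\infty$.

*Proof:* Take independent $H,H'\sim\pi$. Let $H^i,H'^i$ be their first $i$ holes, and let $G,G'$ be their gaps $A_{i+1}-A_i$.

Given $H^i$, the gap $G$ is stochastically at most $T_{i+1}$. To see this, realize $H$ at time 0. A value of $H^i$ with largest element $s$ is determined by the last $s$ slots. The event $Z(-s-u,-s)\ge i+1$ is independent of those slots, has probability $\mathbb P(T_{i+1}\le u)$, and forces $G\le u$.

Let $E=\{H^i=H'^i\}$, so that $\gamma\mathbb P(E)\le\rho_{i+1}$. Counting the values of $t$ with $|H\cap[1,t]|=i$ gives

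$$g_i=\gamma\,\mathbb E[\mathbf 1_E\min(G,G')],\qquad 1=\gamma\,\mathbb E[\mathbf 1\{H^i\subseteq H'\}\,G],$$

where the second identity is Lemma 2. The first identity and (10) give $g_i\le1/2+o(1)$. The second, with Lemma 3(c), gives

$$\gamma\,\mathbb E[\mathbf 1_EG]\ge1-i\rho_i\rho_{i+1}\mathbb ET_{i+1}=1-o(1).$$

Since $\min(G,G')=G+G'-\max(G,G')$, (10) yields $g_i\ge2-3/2-o(1)$. ∎

### C. The squaring law

*Theorem 7:* For fixed $M>1$, we have $\rho_{j+1}/\rho_j^2\to1/2$. Consequently $\rho_j\sim2\theta^{2^j}$ for some $\theta=\theta(M)\in(0,1)$.

*Proof:* A *block* is a finite set $B$ of chunks with $\min B=0$. Write $b=|B|$ and $i=j-b$, and assume $i\ge2$. A peer *shows $B$ at depth $j$* when $B$ is its set of holes of ranks $i+1,\dots,j$. Let $u_j(B)$ be the probability that this ever happens, and put

$$v_j(b)=\sup_{|B|=b}u_j(B)/\rho_j\le1.$$

Let $\sigma$ be the first time at which $X$ and $Y$ both show $B$ at depth $j$. Define

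$$P_B=\mathbb P(\sigma<\infty)\le u_j(B)^2,$$
$$N_B=\gamma\,\mathbb E\,\#\{t:X\text{ shows $B$ at depth $j$ and }X_t^j=Y_t^j\}.$$

By stationarity, $N_{\{0\}}=\chi_j$. The first three steps relate these quantities. The last two show that blocks with $b\ge2$ are negligible.

**Step 1.** We first bound $\rho_{j+1}$ from below. Consider a tie at time $t$ after $\sigma$, of level $k$ with $i\le k<j$. If neither peer has had a $k$-stall since $\sigma$, then their holes of ranks above $k$ are unchanged. In that case $X_t^j=Y_t^j$ and chunk 0 has rank $j$, so $t$ is counted by $N_{\{0\}}$.

Since the level is still $k$, any $k$-stall in $(\sigma,t]$ must have promoted a chunk $c\le\sigma$ from rank $k$. By Lemma 3(a), such a promotion occurs in one of the peers with conditional probability at most $2k^2\rho_k$. Apply Lemma 2 at the first such promotion. It shows that at most $(k+1)/\gamma$ of these ties follow, in expectation. Thus

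$$\rho_{j+1}\ge\chi_j\ge P_B\sum_{k=i}^{j-1}\big(g_k-2k^2(k+1)\rho_k\big)\ge\big(\tfrac12-o(1)\big)\,b\,P_B. \tag{11}$$

Here $o(1)\to0$ as $i\to\infty$, uniformly over all blocks. For $B=\{0\}$, Lemma 5 gives $P_B\ge h_j(m_j)^2\ge(1-o(1))\rho_j^2$. Hence

$$\rho_{j+1}\ge\big(\tfrac12-o(1)\big)\rho_j^2. \tag{12}$$

**Step 2.** We next bound $N_B$ from above. Every time counted by $N_B$ is a tie after $\sigma$ of level at most $i$. By Lemma 2,

$$N_B\le(i+1)P_B. \tag{13}$$

For a finer bound, note that level $i$ contributes at most $g_iP_B$. At a counted time of lower level, the common hole of rank $i$ is a chunk $c\le\sigma$. So one of two events has already occurred.

1) The peers had the same hole of rank $i$ at time $\sigma$.
2) After $\sigma$, one of them promoted a chunk $c\le\sigma$ from rank $i-1$.

Ranks never decrease, so the times at which a peer shows $B$ form an interval. Thus $\sigma$ is the first such time for at least one of the peers. That peer's trajectory determines its hole $c$ of rank $i$ at that time. In the first event, the other peer must show $B\cup\{c\}$ at depth $j$. By independence, the first event has probability at most $2\rho_j^2v_j(b+1)$.

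By Lemma 3(a), the second event has probability at most $2i^2\rho_{i-1}P_B$. Applying Lemma 2 at the first occurrence of either event gives

$$N_B\le g_iP_B+2i\rho_j^2\big(v_j(b+1)+i^2\rho_{i-1}\big). \tag{14}$$

**Step 3.** We now pass from depth $j$ to depth $j+1$. Suppose that $X$ at some time shows $B$ at depth $j+1$. There are two cases.

If it does so as soon as chunk 0 reaches rank $j+1$, then a $j$-stall occurred while it showed $B$ at depth $j$. This has probability at most $N_B+(\rho_{j+1}-\chi_j)$.

Otherwise, an $(i+1)$-stall occurs after chunk 0 reaches rank $j+1$ and by the time $B$ is shown. The last such stall promotes $\max B$ from rank $i+1$. By Lemma 3(a), this case has probability at most $\rho_{j+1}(i+1)\rho_{i+1}$.

Using Lemma 3(c) and (6), we obtain

$$v_{j+1}(b)\le\sup_{|B|=b}\frac{N_B}{\rho_{j+1}}+\delta_i,\qquad\delta_i=2\sup_{k>i}k\gamma^k. \tag{15}$$

**Step 4.** We find one $b\ge2$ for which $v_j(b)$ decays exponentially in $j$. Put $y_i=v_{b+i}(b)$. By (11)–(13) and (15), there is an $i_0\ge2$, independent of $b$, such that for $i\ge i_0$,

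$$y_{i+1}\le3(i+1)\min\{1/b,\ y_i^2\}+\delta_i,\qquad\delta_i\le\frac1{24(i+2)}.$$

Choose $b=24(i_0+1)(i_0+2)$. Then $y_i\le1/(6(i+1))$ holds at $i=i_0+1$. Whenever it holds,

$$y_{i+1}\le\frac{y_i}2+\delta_i\le\frac1{6(i+2)}.$$

So these inequalities hold for all $i>i_0$, and $y_i$ decays exponentially.

**Step 5.** Finally, we reduce $b$. Suppose that $b\ge2$ and that $v_j(b+1)$ decays exponentially. Combining (11), (12), (14), (15) and Lemma 6 gives

$$v_{j+1}(b)\le(1+o(1))\min\{1/b,\ v_j(b)^2\}+r_j,$$

where $r_j$ decays exponentially. The first term of the minimum gives $v_j(b)\le0.6$ for large $j$. The second then gives $v_{j+1}(b)\le0.7\,v_j(b)+r_j$ for large $j$. So $v_j(b)$ also decays exponentially.

By downward induction from Step 4, this holds for $b=2$. Now (14) with $B=\{0\}$ gives $\chi_j\le(\frac12+o(1))\rho_j^2$. Together with Lemma 3(c) and (12), this proves the first claim.

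For the second claim, $x_j=\ln(2/\rho_j)$ satisfies $x_{j+1}=2x_j+o(1)$. Summing the increments of $2^{-j}x_j$ gives $x_j=\kappa2^j+o(1)$ for some $\kappa$. Since $x_j\to\infty$, we have $\kappa>0$. Take $\theta=e^{-\kappa}$. ∎

## V. MEAN-FIELD MODEL: THE BUFFER SIZE REQUIREMENT

### A. The miss probability

*Theorem 8:* Fix $M>1$. As $j\to\infty$, uniformly for $m_j\le m<m_{j+1}$,

$$1-p(m)\sim\rho_je^{-\rho_jm}+\rho_{j+1}\sim\sum_{k\ge1}\rho_ke^{-\rho_km}. \tag{16}$$

*Proof:* We estimate the terms in (4). Ranks below $j$ contribute at most $\zeta_j$, and ranks above $j+1$ contribute at most $\rho_{j+2}$. Both amounts are $o(\rho_{j+1})$.

By Theorem 7, $\eta_j=O(\rho_j^{1/4})$. Lemma 5 shows that $F_j(t)$ and $F_j^-(t)$ are $e^{-\rho_jt}(1+O(\rho_j^{1/4}))$ for $t\le\lceil1/\rho_j\rceil$. Split longer intervals into pieces of this length, and use (3) and (7). Both functions are then $(1+o(1))e^{-\rho_jt}$ for $t\le\rho_j^{-6/5}$. Beyond this range they are $o(\rho_j^2)$ by monotonicity, as is $e^{-\rho_jt}$. So (8) gives

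$$h_j(m)=(1+o(1))\rho_je^{-\rho_jm}+o(\rho_{j+1}).$$

By Lemma 3(a), a chunk reaches rank $j+1$ beyond position $m$ with probability at most $j\rho_jh_j(m)+\zeta_j$. Therefore

$$\big(\rho_{j+1}-j\rho_jh_j(m)-\zeta_j\big)F_{j+1}^-(m)\le h_{j+1}(m)\le\rho_{j+1}.$$

Since $m<m_{j+1}$, Lemma 5 gives $F^-_{j+1}(m)=1-o(1)$. As $j\rho_j\to0$, the first relation follows.

In the series, the terms with $k<j$ total at most $je^{-\rho_{j-1}m_j}=o(\rho_{j+1})$. The terms with $k>j$ total $(1+o(1))\rho_{j+1}$. This gives the second relation. ∎

**Remark:** The miss probability falls to the order of $\rho_{j+1}$ near $m=\rho_j^{-1}\ln(1/\rho_j)$. It then stays nearly constant until $m$ is of order $\rho_j^{-2}$. Along this step the buffer size is almost squared, with no first-order gain in playout probability.

### B. Dependence on the target

Write

$$U(\epsilon)=\frac1{e\epsilon},\qquad L(\epsilon)=\frac{\ln(1/\epsilon)}{\sqrt{8\epsilon}}.$$

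*Theorem 9:* In the mean-field model with $M>1$ fixed,

$$\limsup_{\epsilon\to0}\frac{m^*(1-\epsilon)}{U(\epsilon)}=1,\qquad\liminf_{\epsilon\to0}\frac{m^*(1-\epsilon)}{L(\epsilon)}=1.$$

*Proof:* Fix $0<\alpha<1/4$.

By (16), $m(1-p(m))\le1/e+o(1)$. Hence $m^*\le(1+o(1))U$.

Now let $\epsilon=\rho_j/e$ and $m=\lfloor(1-\alpha)/\rho_j\rfloor$. Then (16) gives $1-p(m)\sim e^\alpha\epsilon$. So $m^*\ge(1-\alpha)U$ at these targets when $j$ is large.

For any small $\epsilon$, choose $j$ with $\rho_{j+1}\le(1+\alpha)\epsilon<\rho_j$. By Theorem 7,

$$(1+\alpha)\epsilon<\rho_j\le(1+\alpha)\sqrt{2\epsilon}.$$

Let $m=\lfloor(1-2\alpha)L\rfloor$. The function $x\mapsto xe^{-xm}$ is unimodal, so its minimum on this interval is at an endpoint. Its value is $(1+\alpha-o(1))\epsilon$ at the left endpoint and at least $\epsilon^{1-\alpha/2}$ at the right. By the series in (16), $1-p(m)>\epsilon$. Hence $m^*\ge(1-2\alpha)L$.

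Finally, let $\epsilon=\rho_{j+1}/(1-\alpha)$ and

$$m=\left\lceil\frac1{\rho_j}\ln\frac{2\rho_j}{\alpha\epsilon}\right\rceil.$$

Then (16) gives $1-p(m)\le(1-\alpha/2+o(1))\epsilon$, while Theorem 7 gives $m\sim L/\sqrt{1-\alpha}$. Letting $\alpha\to0$ completes the proof. ∎

### C. Dependence on the server

The locations of the steps depend on $M$. The next result shows that a bounded change in $M$ can place a given target at either extreme. We write $m_M^*$ and $\rho_j(M)$ to display the dependence.

*Theorem 10:* In the mean-field model, for every $M_0>1$ there is an $M_1>M_0$ such that, as $\epsilon\to0$,

$$\max_{M\in[M_0,M_1]}m_M^*(1-\epsilon)\sim U(\epsilon),\qquad\min_{M\in[M_0,M_1]}m_M^*(1-\epsilon)\sim L(\epsilon).$$

*Proof:* Each $\rho_j(M)$ is continuous. Indeed, the probability in (5), restricted to $A_j\le m$, is a polynomial in $\gamma$. By (3), the remainder tends to zero locally uniformly as $m\to\infty$.

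Choose $M_1>M_0$ with $(1-1/M_1)^2>\theta(M_0)$. By (6) and Theorem 7, $\rho_{j+1}(M_1)\ge\rho_j(M_0)$ for all large $j$. The intermediate value theorem then shows that every sufficiently small positive number equals $\rho_j(M)$ for some $M\in[M_0,M_1]$. By (6), the index $j$ tends to infinity as the number tends to zero.

We can therefore arrange either $\rho_j(M)=e\epsilon$ or $\rho_{j+1}(M)=(1-\alpha)\epsilon$. The four bounds in the proof of Theorem 9 are uniform on $[M_0,M_1]$, and they give the result. ∎

**Remark:** Apply Theorem 10 to two disjoint intervals. For every small $\epsilon$, this gives $M<M'$, bounded independently of $\epsilon$, with $m^*_M\sim U$ and $m^*_{M'}\sim L$. The network whose server sends fewer copies then needs a buffer that is roughly the square root of the other's.

## VI. CONCLUSION

We determined the large-buffer behavior of rarest-first when peers are independent but buffer positions are not. The holes of a peer separate onto doubly exponential time scales, and each contributes one step to the miss probability. For a fixed server fraction, the smooth $1/(1-q)$ law is replaced by an oscillation between two sharp envelopes. We have not treated the greedy and hybrid policies, which lack the causality property. The network with one server copy per chunk also remains open, since there the random early spread of a chunk affects all peers together.

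## APPENDIX

*Lemma 11:* Fix $m$, and let $N\to\infty$ with $N/S\to M\in(1,\infty)$. In the network of Section II, the steady-state law of a peer's holes converges to the restriction of $\pi$ to $\{1,\dots,m\}$.

*Proof:* Let every peer draw a partner in every slot, and ignore the draw when it is served. The first $m$ positions of a peer at time $t$ are determined by whether it is served in slot $t$, and by the first $m-1$ positions of itself and its partner at time $t-1$.

Unrolling this dependence gives a binary tree of $2^m-1$ pairs (peer, slot). With probability $1-O(4^m/N)$, all these pairs are distinct. Given such a tree, the server's choices at these pairs converge in law to independent Bernoulli variables with mean $1/M$. By induction on $m$, applying (2) along the tree with these variables produces the restriction of $\pi$. ∎
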